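# A SHORT PROOF OF THE ERROR BOUND FOR THE DANTZIG SELECTOR IN COX'S MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Survival Dantzig Selector of Antoniadis, Fryzlewicz and Letué estimates a sparse coefficient vector in Cox's model when the covariates may outnumber the observations. We give a short proof of its $\ell_2$ error bound, with the original constant and the original conditions on the information matrix. The main step is an inequality for the score which holds on the whole parameter space and follows from $e^x\ge 1+x$. It removes the need for preliminary consistency and for uniform convergence of the observed information. We also show that the failure probability, as originally printed, is false without a scale factor in the tuning parameter, and we supply that factor.

*Some key words:* DANTZIG SELECTOR; PARTIAL LIKELIHOOD; PROPORTIONAL HAZARDS MODEL; RESTRICTED ORTHOGONALITY; SELF-CONCORDANCE.

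## 1 Introduction

Survival studies often record many more covariates than subjects, although only a few covariates affect the hazard. For such data, Antoniadis et al. (2010) adapted the Dantzig selector of Candès and Tao (2007) to Cox's model. Their main result (Theorem 3.1 in the preprint, whose numbering we use) bounds the squared error by a multiple of $S(\log p)/n$, where $S$ of the $p$ coefficients are nonzero.

The difficulty is that the score is nonlinear. The original proof expands it at an intermediate point. It then approximates the observed information uniformly over a ball around the true parameter, by appeal to Huang (1996), and finishes with a variant of a lemma of Candès and Tao, stated without proof. The radius of the ball is the bound to be proved, so this route also requires the estimator to be localized first. The authors have posted a corrigendum, which starts from the same lemma.

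The closest later work is Fujimori and Nishiyama (2017). Following the analysis of the LASSO by Huang et al. (2013), they use a comparison inequality going back to Hjort and Pollard (1993) to work with the information at the true parameter only. They assume that the risk-set averages converge uniformly, that the limiting risk set stays bounded away from zero, and that their matrix conditions hold uniformly in $n$. Their bounds contain a factor exponential in the $\ell_1$ norm of the true parameter, and are stated without a rate for the failure probability.

We instead bound the linearization error of the score by the increment of the score itself, which is the quantity that the Dantzig constraint controls. The theorem then reduces to one linear inequality. The proof has no intermediate point, no localization, and no supremum over time or over the parameter. Beyond basic counting process calculus, it quotes only Hoeffding's lemma and Bernstein's inequality for martingales.

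The statement needs one correction. Its tuning parameter ignores the scale of the covariates, and as a result the printed failure probability is false in general (Proposition 3.1). We prove an explicit probability bound for every tuning sequence tending to zero. It gives the printed rate whenever the original tail bound does, and gives it in all cases once the scale factor is inserted and $p\asymp n^\xi$.

Section 2 fixes the notation. Section 3 states the results and Section 4 concludes. All proofs are in Section 5.

## 2 Notation and preliminaries

We use the counting process framework of Andersen and Gill (1982). There are $n$ independent and identically distributed subjects, followed on $[0,\tau]$ under right censoring that is independent of survival given the covariates. Subject $i$ has covariate vector $\mathbf z_i\in\mathbb R^p$, at-risk indicator $Y_i$, and failure counting process $N_i\le 1$. The intensity of $N_i$ is $r_i(u)\alpha_0(u)$, where
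$$r_i(u)=Y_i(u)\exp(\mathbf z_i^T\beta_0).$$
The martingales $M_i(t)=N_i(t)-\int_0^t r_i\alpha_0\,du$ are orthogonal and have no common jumps. Write $\bar N=\sum_iN_i$ and $\bar M=\sum_i M_i$. Integrals without limits are over $[0,\tau]$, and $0/0=0$.

Put
$$S_n(\beta,u)=\sum_iY_i(u)e^{\mathbf z_i^T\beta},\qquad w_i(\beta,u)=\frac{Y_i(u)e^{\mathbf z_i^T\beta}}{S_n(\beta,u)},\qquad E(\beta,u)=\sum_iw_i(\beta,u)\mathbf z_i .$$
When the argument $\beta$ is omitted, it is $\beta_0$. The score is
$$U(\beta)=\frac1n\sum_i\int\{\mathbf z_i-E(\beta,u)\}\,dN_i(u).$$
Let $V=\sum_iw_i(\mathbf z_i-E)^{\otimes2}$, where $\mathbf z^{\otimes 2}=\mathbf z\mathbf z^T$, and let $\mathbf e(u)=\mathbb E[r_1(u)\mathbf z_1]/\mathbb E[r_1(u)]$. The observed and the population information matrices at $\beta_0$ are
$$J=\frac1n\int V\,d\bar N,\qquad I=\int\mathbb E\big[r_1(\mathbf z_1-\mathbf e)^{\otimes2}\big]\alpha_0\,du .$$
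These are $J(\beta_0,\tau)$ and $I(\beta_0,\tau)$ in Antoniadis et al. (2010).

For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest absolute entry. The vector $h_A$ agrees with $h$ on the index set $A$ and vanishes elsewhere.

## 3 Dantzig selector for Cox's regression model

### 3.1 The estimator and the assumptions

Given $\gamma>0$, the Survival Dantzig Selector $\hat\beta$ is any solution of
$$\min_{\beta\in\mathbb R^p}\|\beta\|_1\quad\text{subject to}\quad\|U(\beta)\|_\infty\le\gamma. \tag{1}$$

Let $T$ be the support of $\beta_0$, with $S=|T|\ge1$ and $p\ge3S$. Let $\delta=\delta_{2S}$ be the largest number such that $x^TIx\ge\delta\|x\|_2^2$ whenever $x$ has at most $2S$ nonzero entries. Let $\theta=\theta_{S,2S}$ be the smallest number such that $|x^TIy|\le\theta\|x\|_2\|y\|_2$ whenever $x$ and $y$ have disjoint supports of sizes at most $S$ and $2S$. These are the coefficients of $I^{1/2}$ in the original theorem, whose assumptions we keep.

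* **(A1)** $\|\mathbf z_i\|_\infty\le C$ and $\Lambda=\int\alpha_0\,du<\infty$.
* **(A2)** The information matrix of the active covariates, that is, the block of $I$ indexed by $T$, is positive definite.
* **(A3)** $\theta<\delta$.

The dimension $p=p_n$ may grow, while $C$, $\alpha_0$, $S$ and the active part of the model stay fixed. Of the active part we use only that $r_i\le R$ and that the eigenvalues in (A2) are at least $\lambda>0$, with $R$ and $\lambda$ independent of $n$. The gap $\delta-\theta$ may tend to zero.

Finally, let $\sigma$ be any constant with $\max_jI_{jj}\le\sigma^2$. One may always take $\sigma=C$, since $I_{jj}\le C^2\int\mathbb E[r_1]\alpha_0\,du=C^2\,\mathbb EN_1(\tau)\le C^2$.

### 3.2 The error bound

The first lemma disposes of the nonlinearity. It is deterministic and puts no restriction on the size of $h$.

**Lemma 3.1** *Under (A1), for every $h\in\mathbb R^p$,*
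$$\|Jh\|_\infty\le(1+2C\|h\|_1)\,\|U(\beta_0+h)-U(\beta_0)\|_\infty .$$

The second lemma inverts $I$ on the usual cone.

**Lemma 3.2** *Assume (A2) and (A3). There is a constant $L$, depending only on $S$ and $\lambda$, such that $\|h_{T^c}\|_1\le\|h_T\|_1$ implies*
$$\|h\|_2\le\frac{2\sqrt S}{\delta-\theta}\,\|Ih\|_\infty\qquad\text{and}\qquad\|h\|_1\le L\|Ih\|_\infty .$$

The third lemma contains all the probability, and concerns the point $\beta_0$ alone. From now on $\varepsilon=n^{-1/4}$.

**Lemma 3.3** *Under (A1), the inequalities $\|U(\beta_0)\|_\infty\le\gamma$ and $\|J-I\|_\infty\le3\varepsilon$ both hold outside an event of probability at most*
$$\pi_n(\gamma)=2p\exp\left\{-\frac{n\gamma^2}{2(2C\gamma+\sigma^2+2\varepsilon)}\right\}+6p^2e^{-c\sqrt n},$$
*where $c>0$ depends only on $C$, $R$ and $\Lambda$.*

**Remark 3.1** The idea behind Lemma 3.1 is due to Bach (2014, Appendix B), who bounds the Taylor remainder of the gradient of a generalized self-concordant function by the Taylor remainder of the function. For Cox's score we obtain such a bound without differentiating. In Lemma 3.2, the split at a threshold and the bound on the cross term follow ideas of Cai and Zhang (2013, 2014). Controlling the error on a cone through $\|Ih\|_\infty$ is the cone invertibility approach of Ye and Zhang (2010). The score is treated in Lemma 3.3 by the martingale argument of Antoniadis et al. (2010).

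**Theorem 3.1** *Assume (A1)–(A3) and let $\gamma=\gamma_n\to0$. For all large $n$,*
$$\mathbb P\left(\|\hat\beta-\beta_0\|_2^2>64S\Big(\frac{\gamma}{\delta_{2S}-\theta_{S,2S}}\Big)^2\right)\le\pi_n(\gamma). \tag{2}$$
*In particular, let $p=O(n^\xi)$, $a>0$ and*
$$\gamma=\sqrt{2\sigma^2(1+a)(\log p)/n}. \tag{3}$$
*Then the probability in (2) is $O(p^{-a})$, which is $O(n^{-a\xi})$ when $p\asymp n^\xi$.*

### 3.3 The scale of the tuning parameter

The original statement takes $\gamma=\sqrt{(1+a)(\log p)/n}$, which is (3) with $\sigma^2=1/2$. Its rate is read off from the tail bound
$$p\exp\left\{-\frac{n\gamma^2}{2(2C\gamma+K)}\right\}, \tag{4}$$
where $K/n$ bounds the predictable variation of each coordinate of the score. For $p\asymp n^\xi$, however, (4) is $O(n^{-a\xi})$ only if $K\le1/2$.

The proof of Lemma 3.3 shows that any such $K$ may replace $\sigma^2+2\varepsilon$ in $\pi_n$. Hence (2) gives the printed conclusion, with the printed $\gamma$, whenever (4) is $O(n^{-a\xi})$. It also does so whenever $p\asymp n^\xi$ and $\max_jI_{jj}\le1/2$, for instance for covariates with values in $[0,1]$. The next result, which is not used in proving the theorem, shows that the scale cannot be ignored.

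**Proposition 3.1** *Let $a>0$, $\xi>1$, $p=\lceil n^\xi\rceil$ and $\gamma=\sqrt{(1+a)(\log p)/n}$. There is a model satisfying (A1)–(A3), with $S=1$ and $\delta-\theta$ bounded away from zero, in which the probability in (2) is not $O(n^{-a\xi})$.*

## 4 Conclusions

By Lemma 3.1, the nonlinear constraint in (1) implies the constraint familiar from linear regression, up to the factor $1+2C\|h\|_1$. This factor and the error in replacing $J$ by $I$ are absorbed in the same step. The proof in fact gives $16+o(1)$ in place of $64$. It needs no lower bound on the size of the risk sets, because it never estimates the error of a ratio.

## 5 Appendix: Proofs

**Proof of Lemma 3.1.** Fix a failure time $u$ and put $d=E(\beta_0+h,u)-E(\beta_0,u)$. The weights at $\beta_0+h$ are $w_ie^{x_i}$, where
$$x_i=\mathbf z_i^Th-\log\{S_n(\beta_0+h,u)/S_n(\beta_0,u)\}.$$
We have $\sum_iw_i(e^{x_i}-1)=0$ and $\sum_iw_i(\mathbf z_i-E)=0$, and $x_i-\mathbf z_i^Th$ does not depend on $i$. Therefore
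$$d-Vh=\sum_iw_i(e^{x_i}-1-x_i)(\mathbf z_i-E),\qquad h^Td=\sum_iw_i\,x_i(e^{x_i}-1).$$
The inequalities $e^{x}\ge1+x$ and $e^{-x}\ge1-x$ give
$$0\le e^x-1-x\le x(e^x-1).$$
Since $\|\mathbf z_i-E\|_\infty\le2C$, it follows that $\|d-Vh\|_\infty\le2C\,h^Td$.

Sum over the failure times and divide by $n$. Then $d$ becomes $D=U(\beta_0)-U(\beta_0+h)$ and $V$ becomes $J$, so
$$\|D-Jh\|_\infty\le2C\,h^TD\le2C\|h\|_1\|D\|_\infty .$$
The triangle inequality finishes the proof. ∎

**Proof of Lemma 3.2.** We may assume $h\ne0$. Put
$$m=\|Ih\|_\infty,\qquad H=\|h_T\|_1,\qquad\mu=\frac H{S+1},\qquad\rho=\sqrt{\frac S{S+1}}.$$
Let $A$ consist of $T$ and the $q$ indices outside $T$ for which $|h_j|>\mu$. As $\|h_{T^c}\|_1\le(S+1)\mu$, we have $q\le S$. With $k=S+1-q$,
$$\|h_{A^c}\|_\infty\le\mu,\qquad\|h_{A^c}\|_1\le k\mu,\qquad\|h_{A^c}\|_2\le\mu\sqrt k\le\frac{H}{\sqrt{S+1}}\le\rho\|h_A\|_2. \tag{5}$$

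Let $g=Ih_A$, and let $B$ index the $k$ largest values of $|g_j|$ outside $A$. Either $(|A|,|B|)=(S,S+1)$, or $|A|\le2S$ and $|B|\le S$. In both cases the definition of $\theta$ gives $\|g_B\|_2\le\theta\|h_A\|_2$. The numbers $|h_j|/\mu$, $j\notin A$, lie in $[0,1]$ and sum to at most $k$, so
$$|g^Th_{A^c}|\le\mu\|g_B\|_1\le\mu\sqrt k\,\|g_B\|_2\le\rho\theta\|h_A\|_2^2 .$$
Consequently
$$\delta\|h_A\|_2^2\le h_A^TIh-g^Th_{A^c}\le\sqrt{2S}\,m\|h_A\|_2+\rho\theta\|h_A\|_2^2 .$$
Since $\|h\|_2\le\sqrt2\|h_A\|_2$ by (5), we obtain
$$(\delta-\rho\theta)\|h\|_2\le2\sqrt S\,m, \tag{6}$$
which implies the first claim.

For the second claim, use (A2) and apply the definition of $\theta$ to each coordinate of $h_{T^c}$:
$$\lambda H^2/S\le\lambda\|h_T\|_2^2\le h_T^TIh-h_T^TIh_{T^c}\le H(m+\theta\|h\|_2).$$
By (6) and (A3), $\theta\|h\|_2\le2\sqrt S\,m/(1-\rho)$. Hence $\|h\|_1\le2H\le Lm$ with $L=(2S/\lambda)\{1+2\sqrt S/(1-\rho)\}$. ∎

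**Proof of Lemma 3.3.** We use two tail bounds. The first is Bernstein's inequality (Shorack and Wellner (1986); van de Geer (1995), Lemma 2.1). If $W$ is a square-integrable martingale starting at zero, with jumps bounded by $b$, then for $x,v>0$,
$$\mathbb P\big(|W_\tau|\ge x,\ \langle W\rangle_\tau\le v\big)\le2\exp\left\{-\frac{x^2}{2(bx+v)}\right\}. \tag{7}$$

For the second, suppose that for each $u$ the variable $F(u)$ is an average of $n$ independent centred variables bounded by $\kappa$. The lemma of Hoeffding (1963) gives $\mathbb Ee^{tF(u)}\le e^{t^2\kappa^2/(2n)}$ for all real $t$. Jensen's inequality for the probability measure $\alpha_0\,du/\Lambda$ then gives $\mathbb E\exp(t\int|F|\alpha_0\,du)\le2e^{t^2\kappa^2\Lambda^2/(2n)}$. By Markov's inequality,
$$\mathbb P\Big(\int|F|\alpha_0\,du>\varepsilon\Big)\le2\exp\left\{-\frac{n\varepsilon^2}{2\kappa^2\Lambda^2}\right\}. \tag{8}$$

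*The information.* Let $\bar J=n^{-1}\int S_nV\alpha_0\,du$. Each entry of $J-\bar J=n^{-1}\int V\,d\bar M$ is the terminal value of a martingale with jumps at most $C^2/n$ and predictable variation at most $C^4R\Lambda/n$. By (7), $\|J-\bar J\|_\infty\le\varepsilon$ except with probability $2p^2e^{-c\sqrt n}$.

Next, because $\sum_ir_i(\mathbf z_i-E)=0$,
$$\frac{S_nV}n=\frac1n\sum_ir_i(\mathbf z_i-\mathbf e)^{\otimes2}-G\,(E-\mathbf e)^T,\qquad\text{where}\quad G=\frac1n\sum_ir_i(\mathbf z_i-\mathbf e).$$
Let $F$ be the first average on the right minus its expectation. The trivial bound $\|E-\mathbf e\|_\infty\le2C$ gives
$$|\bar J_{jk}-I_{jk}|\le\int\big(|F_{jk}|+2C|G_j|\big)\alpha_0\,du .$$
The summands of $G$ are centred, by the definition of $\mathbf e$. So (8) applies to $F_{jk}$ and to $2CG_j$, with $\kappa=8C^2R$. Thus $\|\bar J-I\|_\infty\le2\varepsilon$ except with probability $4p^2e^{-c\sqrt n}$, after decreasing $c$ if necessary.

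*The score.* The identity $\sum_ir_i(\mathbf z_i-E)=0$ also gives
$$U(\beta_0)=\frac1n\sum_i\int(\mathbf z_i-E)\,dM_i .$$
The $j$th coordinate of this martingale has jumps at most $2C/n$ and predictable variation $\bar J_{jj}/n$. On the event $\|\bar J-I\|_\infty\le2\varepsilon$, the variation is at most $(\sigma^2+2\varepsilon)/n$. Applying (7) with $x=\gamma$ and summing over $j$ gives the first term of $\pi_n(\gamma)$. ∎

**Proof of Theorem 3.1.** Take $n$ so large that $(4C\gamma+3\varepsilon)L\le1/2$, and suppose that both inequalities of Lemma 3.3 hold. The constraint set in (1) is closed and contains $\beta_0$, so $\hat\beta$ exists and $\|\hat\beta\|_1\le\|\beta_0\|_1$. With $h=\hat\beta-\beta_0$,
$$\|h_{T^c}\|_1=\|\hat\beta\|_1-\|\hat\beta_T\|_1\le\|\beta_0\|_1-\|\hat\beta_T\|_1\le\|h_T\|_1 .$$
Moreover $\|U(\hat\beta)-U(\beta_0)\|_\infty\le2\gamma$. Lemmas 3.1 and 3.2 now give
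$$\|Ih\|_\infty\le\|Jh\|_\infty+3\varepsilon\|h\|_1\le2\gamma+(4C\gamma+3\varepsilon)\|h\|_1\le2\gamma+\tfrac12\|Ih\|_\infty .$$
Hence $\|Ih\|_\infty\le4\gamma$, and Lemma 3.2 yields $\|h\|_2\le8\sqrt S\,\gamma/(\delta-\theta)$. This proves (2).

Now let $p=O(n^\xi)$ and let $\gamma$ be given by (3). Then $\eta=(2C\gamma+2\varepsilon)/\sigma^2$ satisfies $\eta\log p\to0$, so the first term of $\pi_n(\gamma)$ is
$$2p^{\,1-(1+a)/(1+\eta)}=(2+o(1))\,p^{-a}.$$
The second term decays faster than any power of $n$. ∎

**Proof of Proposition 3.1.** We use Le Cam's two-point method. Let the covariates be independent and uniform on $\{-C,C\}$. Take $\tau=1$, $\alpha_0=1$ on $[0,1]$, censoring at time $1$, and $\beta_0=(b/C,0,\dots,0)^T$ with $b\in[1,2]$. Write $\mathbb P_b$ for the law of the sample.

The function $\mathbb E[r_1(u)\mid\mathbf z_1]=\exp(\pm b-ue^{\pm b})$ depends only on the first covariate and is at least $c_0=\exp(-2-e^2)$. So $I$ is diagonal, $\theta=0$ and $\delta\ge c_0C^2$. With $t_n=8\gamma/(c_0C)$, the probability in (2) is therefore at least
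$$f_n(b)=\mathbb P_b\big(|C\hat\beta_1-b|>t_n\big).$$

Suppose that $f_n(b)=O(p^{-a})$ for every $b\in[1,2]$. The density of the sample is continuous in $b$, so each $f_n$ is lower semicontinuous by Fatou's lemma. The sets $\{b:\sup_np^af_n(b)\le M\}$, $M=1,2,\dots$, are thus closed and cover $[1,2]$. By Baire's theorem one of them contains a nondegenerate interval. For large $n$, choose $b$ and $b'=b+3t_n$ in that interval.

The Kullback–Leibler divergence between $\mathbb P_b$ and $\mathbb P_{b'}$ is at most that between the uncensored exponential samples, which is $n(\cosh 3t_n-1)\le9nt_n^2$ for large $n$. The Bretagnolle–Huber inequality states that $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $\mathcal A$ (Tsybakov (2009), Chapter 2). Since $C\hat\beta_1$ cannot be within $t_n$ of both $b$ and $b'$,
$$2Mp^{-a}\ge f_n(b)+f_n(b')\ge\tfrac12e^{-9nt_n^2}=\tfrac12\,p^{-576(1+a)/(c_0C)^2}.$$
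If $C$ is chosen with $(c_0C)^2>576(1+a)/a$, this fails for large $n$. Hence for some fixed $b$ the probability in (2) is not $O(p^{-a})=O(n^{-a\xi})$. ∎
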